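\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\bx{\mathbf{x}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\MSE{\mathit{MSE}}
\def\RMSE{\mathit{RMSE}}

\title{Cross-Cluster Weighted Forests Learn What Merged Forests Cannot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data collected from many sub-populations can be merged before training, or separated into clusters whose predictors are then combined. The Cross-Cluster Weighted Forest (CCWF) does the latter, using k-means, Random Forests, and non-negative ridge stacking. Existing theory addresses a constant-factor gain for a simplified version with non-adaptive splits, known clusters, and no stacking. We analyze all three steps, with CART splits, in a latent class model with $S$ binary covariates, and show that the gain can be the difference between consistency and learning nothing. With polynomially many observations, CCWF learns every function of $O(\log S)$ covariates, as well as sums of many equally weighted, disjoint interactions, and it generalizes to unseen clusters. When the clusters are numerous, trees grown on the merged data miss pure interactions that are visible inside the individual clusters. The merged forest then does no better than a constant, even after clusters are added up to a sample size of $\exp(S^c)$. We also exhibit one distribution on which CCWF is consistent while merging, stacking over random partitions, and averaging the cluster forests each explain none of the signal. Clustering and stacking are therefore both necessary.
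\end{abstract}

\section{Introduction}

Biological datasets usually combine observations from several populations, laboratories, or batches. The relationship between covariates and outcome may be common to all of these sources even when the covariate distributions differ. Merging the sources is then the natural choice, since it gives a single learner the largest sample. Multi-study ensembling instead trains a learner on each source and combines the learners by stacked regression \citep{patil,stacking}.

For the Random Forest (RF) \citep{breiman}, Ramchandran, Mukherjee, and Parmigiani \citep{ccwf} found that ensembling can be much better than merging. Their Cross-Cluster Weighted Forest (CCWF) estimates the sources by k-means and stacks one forest per cluster. In their experiments it outperforms a merged forest, a stack of forests on random partitions, and a simple average of the cluster forests. Their theory, like that of \citep{rm21}, compares centered forests on known clusters up to a constant factor. It does not treat response-adaptive splits, the clustering step, or the fitted weights, and we do not use it here. Related comparisons for least squares and ridge regression appear in \citep{rm21,rm26}.

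We ask whether the full procedure can learn outcome models that a merged forest cannot, and which of its steps are responsible. We prove that it can. Clustering reveals interactions to CART that merging conceals. Stacking assembles these interactions into functions that no average of moderately sized trees can approximate. In particular, the ratio of the root mean squared errors of CCWF and the merged forest can tend to zero at a polynomial sample size.

Several earlier results are close to ours. That unbalanced covariates help greedy trees is the idea behind skewing \citep{page,hellerstein}. Building on \citep{kalai}, Brutzkus, Daniely, and Malach \citep{brutzkus} proved that a greedy tree learns every Boolean function of $\log S$ covariates under one randomly perturbed product distribution. Our analysis of a single cluster in Theorem~\ref{thm:cluster}(a) adapts their argument. Limits of this phenomenon are given in \citep{blanc}, and the computational benefits of deliberately chosen covariate shifts are studied in \citep{medvedev}. In the other direction, Tan, Klusowski, and Balasubramanian \citep{tan} proved that CART and RF fail on pure interactions under independent, uniform covariates. Neither line of work decides what happens to merged clusters. There the observations are dependent, the individual clusters carry detectable marginal signals, and relevant and irrelevant covariates have different split statistics. Our main technical contribution, Theorem~\ref{thm:blind}, shows that CART fails nevertheless. The second, Theorem~\ref{thm:cluster}(b), shows that stacking succeeds where each cluster forest fails.

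Section~2 specifies the algorithm. Section~3 states the comparison with merging, and Section~4 removes the steps of CCWF one at a time. The proofs are in the Appendix.

\section{Algorithm Overview}

\begin{algorithm}[h]
Input: observations $(\bx_i,Y_i)$, $i=1,\dots,n$, and the number of clusters $k$.
\begin{enumerate}
\item Partition the $\bx_i$ into $k$ nonempty sets minimizing the k-means objective.
\item For $b=1,\dots,k$, train a Random Forest $\hat Y_b$ on the $b$th set.
\item With $\lambda=nk^{2/3}$, compute
\[
\hat w=\arg\min_{w\ge0}\ \sum_{i=1}^n\Big(Y_i-\sum_{b=1}^k w_b\hat Y_b(\bx_i)\Big)^2+\lambda\|w\|_2^2 .
\]
\item Return $\hat Y_C=\sum_b\hat w_b\hat Y_b$.
\end{enumerate}
\caption{CCWF \citep{ccwf}, with a fixed ridge penalty}
\label{algo}
\end{algorithm}

All steps of Algorithm~\ref{algo} use the same observations. Each forest averages $T\ge1$ CART trees grown on independent bootstrap samples, and $T$ is arbitrary. At each node, $q$ candidate covariates are drawn without replacement ($q$ is the parameter \texttt{mtry}). Among the candidates that vary within the node, the tree splits on the one that most reduces the sum of squares. Ties are broken by the order of the draw.

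A node is a leaf if no candidate varies, if its outcomes are constant, if it reaches a depth limit, or if it holds at most \texttt{nodesize} observations counted with multiplicity. A leaf predicts its mean outcome. We take \texttt{nodesize} $=1$ unless stated otherwise, and call such a tree \emph{fully grown} if it has no depth limit.

\section{Theory}

We let the number of covariates $S$ tend to infinity. All other quantities may depend on $S$, except for the distribution $\Pi$ below.

\subsection{Notation}

Fix a symmetric distribution $\Pi$ on $[-2/3,2/3]$ with a bounded density, and let $v>0$ be its variance. Constants depend only on $\Pi$, and $C$ may change from line to line.

The covariates follow a latent class model on $\{-1,1\}^S$. Draw $\mu_{bj}$, for $b\le k$ and $j\le S$, independently from $\Pi$. Let $P_b$ be the product distribution with mean $\mu_b=(\mu_{b1},\dots,\mu_{bS})$. Cluster $b$ consists of $m$ independent draws from $P_b$, so $n=km$. One may think of binary markers whose frequencies vary between populations. Cluster labels are not observed. The outcome model
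\[
Y_i=f(\bx_i)+\varepsilon_i
\]
is shared by all clusters. The errors are i.i.d., independent of everything else, with mean zero and variance $\sigma^2\ge0$. We assume that $|Y_i|\le R$, which implies $|f|\le R$.

A test point from a new cluster is uniformly distributed on the cube. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm under this distribution. We normalize $f$ to have mean zero and norm one, and define
\[
\MSE(g)=\|g-f\|^2,\qquad \MSE_{\rm in}(g)=\frac1k\sum_{b=1}^k\E_{P_b}(g-f)^2 .
\]
These are the errors on a new cluster and on the training clusters. Their square roots are $\RMSE$ and $\RMSE_{\rm in}$. The best constant predictor has $\MSE=1$.

A covariate is \emph{relevant} if $f$ depends on it, and $r$ denotes the number of relevant covariates. Let $\chi_A(\bx)=\prod_{j\in A}x_j$. An \emph{interaction sum} is a function
\begin{equation}\label{eq:sum}
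f=\sum_{t=1}^M\beta_t\chi_{A_t},\qquad \beta_t=\pm M^{-1/2},\qquad A_1,\dots,A_M\text{ disjoint of size }p\ge1 .
\end{equation}
The case $p=1$, $M=S$ is a dense linear model.

For $s\ge1$, we call $f$ \emph{$s$-hidden} if, for every set $J$ of at most $s$ covariates and every $j\in J$, some change of coordinate signs leaves $f$ invariant, flips $j$, and flips no other member of $J$. Every even function, such as $x_1x_2$, is $1$-hidden. Every function of products over disjoint groups of more than $s$ covariates is $s$-hidden. In particular, \eqref{eq:sum} is $(p-1)$-hidden when $p\ge2$.

\subsubsection{Modeling Approaches}

The \textit{Cluster} predictor $\hat Y_C$ is the output of Algorithm~\ref{algo}. Its competitors are built from trees that ignore the clusters. A \emph{blind tree} is a CART tree grown on a uniformly random subset of the data of any fixed size $W\le n$, or on a bootstrap sample of that subset. It may use any $q$, node size, and depth limit.

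The \textit{Merged} predictor $\hat Y_M$ is the average of blind trees with $W=n$. The \textit{Random} predictor replaces k-means by a random partition. It is a linear combination of blind trees with data-dependent coefficients.

\subsection{Asymptotic Analysis}

We first give an upper bound for the \textit{Cluster} and a lower bound for blind trees. Theorem~\ref{thm:main} then combines them.

\begin{theorem}\label{thm:cluster}
There is a constant $a$ with the following property. Suppose that $R\le S$, $\log n\le\sqrt S$, and $q\ge S/3$, and let the trees have depth limit $D=\lfloor(\log m)/4\rfloor$. Assume that either
\begin{enumerate}
\item[(a)] $f$ is any function of $r$ covariates and $m,k\ge(2^rS)^a$; or
\item[(b)] $f$ is an interaction sum with $M\ge\log^2m$, and $m,k\ge(2^pS)^a$.
\end{enumerate}
Then, for all sufficiently large $S$,
\[
\E\,\MSE(\hat Y_C)\le\frac1S\qquad\text{and}\qquad\E\,\MSE_{\rm in}(\hat Y_C)\le\frac1S .
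\]
In (a), the trees may instead be fully grown if $\sigma=0$. In (b) with $p=1$ and $M=S$, any $q\ge\sqrt S$ suffices.
\end{theorem}

The value $q=S/3$ is the customary default for regression. If $r$ in (a), or $p$ in (b), is $O(\log S)$, then polynomially many observations suffice. The proof also shows that, with high probability, the k-means optimum can be found in polynomial time.

\begin{theorem}\label{thm:blind}
There are constants $c,c'>0$ with the following property. Suppose that $f$ is $s$-hidden, that $k\ge m^9$, and that $\max(r,R,\log n)\le S^c$.
\begin{enumerate}
\item[(a)] Let $\hat Y$ be the average of any number of blind trees. If $s\ge2\log_2S$, or if the trees have node size at least $S$, then
\[
\E\,\MSE(\hat Y)\ge1-o(1).
\]
\item[(b)] Consider $K$ blind trees, possibly dependent and with different tuning parameters, where
\[
\log(nSK)\le c'\min\{s\log S,\ s^2/\log S\}.
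\]
With probability tending to one, no root-to-leaf path in any of them contains more than $s/2$ relevant covariates. On this event every linear combination $\hat Y$ of the trees has $\MSE(\hat Y)\ge1$.
\end{enumerate}
\end{theorem}

Some lower bound on $k$ is needed, because for $k=1$ the \textit{Merged} is itself a cluster forest. We have not optimized the exponent $9$.

\begin{theorem}\label{thm:main}
Let $A_0$ be a sufficiently large constant. Let $f$ be the product of $r=\lceil A_0\log S\rceil$ covariates, with $\sigma=0$ and $m=\lceil(2^rS)^a\rceil$. Let both methods use fully grown trees with $q\ge S/3$.
\begin{enumerate}
\item[(a)] If $k=m^9$, so that $n$ is polynomial in $S$, and the \textit{Merged} has at most $n^2$ trees, then
\[
\frac{\RMSE(\hat Y_C)}{\RMSE(\hat Y_M)}\to0\qquad\text{and}\qquad
\frac{\RMSE_{\rm in}(\hat Y_C)}{\RMSE_{\rm in}(\hat Y_M)}\to0\qquad\text{in probability.}
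\]
\item[(b)] For every $k\ge m^9$ with $n\le\exp(S^c)$, and any number of trees,
\[
\E\,\MSE(\hat Y_C)\to0\qquad\text{and}\qquad\E\,\MSE(\hat Y_M)\ge1-o(1).
\]
\end{enumerate}
\end{theorem}

The reason for this gap is as follows. Inside one cluster, a covariate that belongs to an interaction is correlated with the outcome, because its partners have nonzero means. Irrelevant covariates are uncorrelated with the outcome, so CART finds the relevant ones.

Merging changes both facts. The useful correlations have different signs in different clusters and add up like a random walk. An irrelevant covariate acquires a random walk of its own, since both its frequency and the mean outcome vary between clusters. The variance of the first walk exceeds that of the second by a factor of at most $v^{-2}$, whatever the cluster size. CART takes a maximum over many irrelevant covariates, which gains a factor of order $\sqrt{\log S}$ and overcomes this constant.

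\section{Ablation Analysis}

\subsection{The Role of Data Partitioning}

Theorem~\ref{thm:blind}(b) shows that a random partition cannot replace k-means. With high probability every tree of the \textit{Random} is exactly orthogonal to $f$. No choice of weights repairs this, even if the weights may be negative and may depend on $f$.

\subsection{The Role of Ensemble Weighting}

For an interaction sum, one tree can represent only a few terms along each path. The next bound applies to the \textit{Merged} and to any convex weighting of the cluster forests, for all $k$ and $m$. Its proof is the standard average-depth argument of \citep{odonnell}; see \citep{additive} for related bounds on additive models.

\begin{proposition}\label{prop:average}
Let $f$ be an interaction sum, $|\varepsilon_i|\le1$, and $n\ge2$. With probability at least $1-2/n$, every convex combination $\hat Y$ of trees that have at most $n$ leaves and predict within the range of the observed outcomes satisfies
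\[
\MSE(\hat Y)\ge1-\frac{C\log n}{\sqrt M}.
\]
\end{proposition}

In the dense linear model, merging and averaging therefore fail whenever $\log n=o(\sqrt S)$, while the \textit{Cluster} succeeds with polynomial $n$. Different clusters favor different terms, and the expected cluster forest is close to a small multiple $\pi f$ of the truth. Stacking can undo this shrinkage because its weights are free to sum to $1/\pi$.

Both steps can be necessary for the same data.

\begin{corollary}\label{cor:ablation}
Let $f$ be an interaction sum with $p=\lceil A_0\log S\rceil$ and $M=\lceil\log^3S\rceil$, and let $|\varepsilon_i|\le1$. Take $m=\lceil(2^pS)^a\rceil$ and $k=m^9$, so that $n$ is polynomial in $S$. Grow the cluster forests as in Theorem~\ref{thm:cluster}. Allow the other methods any tuning and at most $n^2$ trees. Then $\MSE$ behaves as follows, in probability.
\begin{center}
\upshape
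\begin{tabular}{lcc}
\toprule
& Simple averaging & Stacked regression\\
\midrule
Merged data or random partition & $\ge1$ & $\ge1$\\
k-means partition & $\ge1-o(1)$ & $\to0$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\section{Conclusions}

Covariate heterogeneity can make an outcome model learnable by greedy trees, and merging can remove this benefit entirely. CCWF retains it. Its clustering step determines which interactions the trees find, and its stacking step combines more of them than an averaged forest can represent. The resulting predictor is accurate on clusters that were absent from training.

The results have limitations. First, the covariates are binary and independent within clusters, and k-means is run with the true number of clusters. We therefore do not explain the finding of \citep{ccwf} that estimated clusters can outperform true ones. Second, the upper bounds use a depth limit for noisy outcomes and for interaction sums, and the penalty is fixed rather than cross-validated. Third, the exponents are far from optimal, so the theorems do not predict the size of the gain in a particular dataset. Finding the number of clusters at which merging begins to fail remains open.

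\appendix

\section{Proofs for Theoretical Analysis}

Throughout, $S$ is sufficiently large. A node of depth $\ell$ is a subcube $N$ that fixes $\ell$ covariates. We write $f_N=\sum_A\hat f_N(A)\chi_A$ for the restriction of $f$ to $N$, viewed as a multilinear polynomial in the remaining covariates. Note that
\[
6^{-\ell}\le P_b(N)\le(5/6)^\ell\qquad\text{and}\qquad\E P_b(N)=2^{-\ell}.
\]

\subsection{Clustering and Stacking}

The first lemma uses the usual matrix form of k-means, as in \citep{giraud}.

\begin{lemma}\label{lem:kmeans}
With probability at least $1-n^2e^{-v^2S/242}$, the true partition is the unique k-means optimum.
\end{lemma}

\begin{proof}
For a partition into $k$ nonempty parts, let $Q$ be the matrix with entries $1/|U|$ on $U\times U$ for each part $U$, and zero elsewhere. Then k-means maximizes $\operatorname{tr}(\Gamma Q)$, where $\Gamma$ is the Gram matrix of the $\bx_i$. Let $Q^*$ correspond to the true clusters $I_1,\dots,I_k$.

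An off-diagonal entry of $\Gamma$ is a sum of $S$ independent signs, each of mean $v$ within a cluster and of mean zero otherwise. By Hoeffding's inequality, with the stated probability,
\[
\Gamma=S(1-v)\,\mathrm{Id}+vSm\,Q^*+\Delta,\qquad\max_{i,i'}|\Delta_{ii'}|\le vS/11 .
\]
Thresholding $\Gamma$ at $vS/2$ then recovers the true partition.

Now take any other partition. Assign each part to a cluster with which it has the largest overlap, and let $e\ge1$ count the observations whose part is not assigned to their own cluster. Then
\[
m\operatorname{tr}(Q^*Q)=\sum_U\sum_b\frac{|U\cap I_b|^2}{|U|}\le n-e,\qquad m\operatorname{tr}(Q^*Q^*)=n .
\]
We claim that the entrywise $\ell_1$ norm of $Q-Q^*$ is at most $10e$.

Adding or removing one observation changes the block of a part by at most $3$ in this norm. Over the clusters $I_b$ that are assigned exactly one part $U_b$, we have $\sum_b|U_b\triangle I_b|\le2e$. These clusters and parts contribute at most $6e$.

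Suppose that $d$ clusters are assigned no part. Then $dm\le e$, and at most $d$ clusters are assigned several parts. The clusters of these two kinds have total size at most $2dm\le2e$. The parts assigned to them have total size at most $dm+e\le2e$. This proves the claim.

Since $\operatorname{tr}Q=\operatorname{tr}Q^*=k$, we obtain $\operatorname{tr}(\Gamma(Q^*-Q))\ge vSe-10vSe/11>0$.
\end{proof}

Let $g_b$ be the forest trained on the true cluster $b$, and put $\bar g=\E g_1$. This expectation includes the draw of $\mu_1$. The $g_b$ are i.i.d.\ and bounded by $R$.

\begin{lemma}\label{lem:stack}
If $R\le S$, $k\ge S^{20}$, and $\log n\le\sqrt S$, then for every $\rho\ge0$,
\[
\E\,\MSE(\hat Y_C)\le\|f-\rho\bar g\|^2+C(1+\rho^2)k^{-1/3}.
\]
The same bound holds for $\E\,\MSE_{\rm in}(\hat Y_C)$.
\end{lemma}

\begin{proof}
Put $F_w=\sum_bw_bg_b$, and consider the three losses
\[
\hat L(w)=\frac1n\sum_i(Y_i-F_w(\bx_i))^2,\quad L(w)=\MSE(F_w)+\sigma^2,\quad L_{\rm in}(w)=\MSE_{\rm in}(F_w)+\sigma^2 .
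\]
With the conventions $g_0=Y$ and $w_0=-1$, each is a quadratic form whose $(b,b')$ entry is an average of $g_bg_{b'}$.

Fix $(b,b')$ and condition on these clusters and their forests. The contributions of the other clusters to the entry of $\hat L$ are i.i.d.\ and bounded by $R^2$, and their mean is the entry of $L$. The same is true for $L_{\rm in}$. The conditioned clusters change an entry by at most $4R^2/k$. By Hoeffding's inequality and a union bound, with probability at least $1-k^{-2}$ all corresponding entries differ by at most $CR^2\sqrt{(\log k)/k}\le k^{-1/3}/2$. Since $(1+\|w\|_1)^2\le2+2k\|w\|_2^2$, any two of the losses then differ by at most
\[
k^{-1/3}+k^{2/3}\|w\|_2^2\qquad\text{for all }w .
\]

Suppose also that k-means recovers the clusters. Then $\hat w$ minimizes $\hat L(w)+k^{2/3}\|w\|_2^2$ over $w\ge0$. Comparing it with $w^*=(\rho/k,\dots,\rho/k)$ gives
\[
\max\{L(\hat w),L_{\rm in}(\hat w)\}\le L(w^*)+2(1+\rho^2)k^{-1/3}.
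\]
By independence, $\E\,\MSE(F_{w^*})\le\|f-\rho\bar g\|^2+\rho^2R^2/k$.

By Lemma~\ref{lem:kmeans}, the excluded events have probability at most $2k^{-2}$. Comparison with $w=0$ always gives $\|\hat w\|_1^2\le R^2k^{1/3}$. Both errors are therefore always at most $4R^4k^{1/3}$, and the excluded events contribute at most $Ck^{-1/3}$.
\end{proof}

\subsection{Trees Within One Cluster}

The next lemma is a variant of the anti-concentration bound of Kalai and Teng \citep{kalai}.

\begin{lemma}\label{lem:anti}
Let $U_1,\dots,U_d$ be independent, each distributed as $\mu$ or as $\mu^2$, where $\mu\sim\Pi$. If a multilinear polynomial $F$ has a coefficient of absolute value at least $\kappa$, then $\P(|F(U)|\le\delta)\le C^d(\delta/\kappa)^{1/4}$.
\end{lemma}

\begin{proof}
Each $U_i$ gives probability at most $C\sqrt t$ to an interval of length $t$. Hence $\sup_y\E|U_i+y|^{-1/4}\le C$. Considering the cases $|\beta|\ge2|\alpha|$ and $|\beta|<2|\alpha|$ separately gives
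\[
\E|\alpha U_i+\beta|^{-1/4}\le C\max(|\alpha|,|\beta|)^{-1/4}.
\]
Write $F=\alpha U_d+\beta$, where $\alpha$ and $\beta$ are multilinear in the other variables. One of them carries the given coefficient. Induction yields $\E|F(U)|^{-1/4}\le C^d\kappa^{-1/4}$, and Markov's inequality applies.
\end{proof}

Fix a cluster, with mean $\mu$ and distribution $P$, and one bootstrap sample from it. Suppose that splitting $N$ on covariate $j$ gives children with sample proportions $\hat p,1-\hat p$ and mean outcomes $\bar Y_+,\bar Y_-$. CART maximizes
\[
\hat G_j(N)=\sqrt{\hat p(1-\hat p)}\,|\bar Y_+-\bar Y_-|,
\]
whose population counterpart is
\[
G_j(N)=\sqrt{1-\mu_j^2}\,|\partial_jf_N(\mu)| .
\]
This gain is zero when $j$ is irrelevant.

\begin{lemma}\label{lem:conc}
Let $R\le S$, $m\ge S^{40}$, and $D=\lfloor(\log m)/4\rfloor$. Given $\mu$, the following holds with probability at least $1-2/m$. Every subcube $N$ of depth at most $D$ contains in-bag observations, and their mean outcome is within $m^{-1/6}$ of $f_N(\mu)$. If $N$ has depth less than $D$, then $|\hat G_j(N)-G_j(N)|\le m^{-1/6}$ for every unfixed $j$.
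\end{lemma}

\begin{proof}
The bootstrap multiplicities $\omega_i$ are all at most $\log m$ with probability at least $1-1/m$. Condition on them. Each subcube under consideration has $P(N)\ge6^{-D}\ge m^{-0.45}$.

Apply Bernstein's inequality to $\sum_i\omega_i1_N(\bx_i)$ and to $\sum_i\omega_i1_N(\bx_i)Y_i/R$. Each is within $m^{-1/5}\cdot mP(N)$ of its mean, except with probability $2\exp(-m^{0.15}/(C\log m))$. A union bound over at most $3^S$ subcubes costs less than $1/m$. All means and proportions are then accurate to $CRm^{-1/5}$. The population proportions lie in $[1/6,5/6]$, so the gains are also accurate to $CRm^{-1/5}\le m^{-1/6}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cluster}}

Put $H=2^rS$ in case (a) and $H=2^pS$ in case (b). We take $a$ large enough for each of the finitely many inequalities below. Note that $q>D$, so every node of depth less than $D$ has an unfixed candidate. Since $\bar g$ is also the expectation of one tree, we follow one tree along the path of a fixed point $\bx$. The candidate sets along this path are independent draws.

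\begin{proof}[Proof of (a)]
Call $N$ \emph{flat} if $\max_Nf-\min_Nf\le1/H$. If $N$ is not flat, then $f_N$ has a nonconstant monomial whose coefficient has absolute value at least $2^{-r-1}/H\ge H^{-2}$. Choose a covariate $j(N)$ in this monomial, depending only on $f_N$. There are at most $3^r$ restrictions $f_N$. By Lemma~\ref{lem:anti}, except with probability
\[
(3C)^r(H^2m^{-1/7})^{1/4}\le H^{-4},
\]
every non-flat $N$ has $|\partial_{j(N)}f_N(\mu)|>m^{-1/7}$, and hence $G_{j(N)}(N)>2m^{-1/6}$.

Assume this and the event of Lemma~\ref{lem:conc}. Every non-flat node of depth less than $D$ is then split. The split is on a relevant covariate whenever $j(N)$ is a candidate, which has conditional probability at least $1/3$. A node that fixes all relevant covariates is flat, and $r\le D/6$. So the path fails to reach a flat node by depth $D$ with probability at most
\[
\P(\mathrm{Binomial}(D,1/3)<r)\le e^{-D/24}\le H^{-4}.
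\]

Suppose that the path reaches a flat node. A depth-limited tree then predicts within $1/H+m^{-1/6}$ of $f(\bx)$. If $\sigma=0$, a fully grown tree predicts an average of values of $f$ on that node, which is within $1/H$ of $f(\bx)$. Thus $|\bar g(\bx)-f(\bx)|\le C/H$ for every $\bx$. Lemma~\ref{lem:stack} with $\rho=1$ bounds both errors by $C/H^2\le1/S$.
\end{proof}

\begin{proof}[Proof of (b)]
If $N$ fixes the set $J$ and $j\in A_t\setminus J$, then
\begin{equation}\label{eq:gain}
M\,G_j(N)^2=(1-\mu_j^2)\prod_{i\in A_t\setminus(J\cup\{j\})}\mu_i^2 .
\end{equation}
Define the \emph{ideal path} by splitting, at each of $D$ steps, on the unfixed candidate with the largest $G_j$. It uses the same candidate sets and tie rule as the actual path. Let $J^*$ be the set of covariates that it fixes. By \eqref{eq:gain}, $J^*$ depends only on the candidate sets and on the absolute values $|\mu_j|$.

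\emph{(i) The two paths usually agree.} Every step has an unfixed relevant candidate, except with probability $D(2/3)^{M-D}\le1/m$. When $p=1$ and $M=S$ this is automatic.

There are at most $H$ expressions of the form \eqref{eq:gain}. Each is a nonzero multilinear polynomial in the $\mu_i^2$ with integer coefficients. So is the difference of two expressions that belong to different covariates $j$. By Lemma~\ref{lem:anti}, all these polynomials exceed $m^{-1/8}$ in absolute value, except with probability $2H^2C^{2p}m^{-1/32}\le H^{-10}$.

The best population gain among the candidates then exceeds every other by at least $m^{-1/8}/(2\sqrt M)>2m^{-1/6}$. On the event of Lemma~\ref{lem:conc}, the actual path is therefore the ideal path.

\emph{(ii) The mean forest is a multiple of $f$.} When the paths agree, the prediction is within $m^{-1/6}$ of
\[
\sum_t\beta_t\prod_{j\in A_t\cap J^*}x_j\prod_{j\in A_t\setminus J^*}\mu_j ,
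\]
which is bounded by $R$. Given the absolute values and $J^*$, the signs of the $\mu_j$ are independent and uniform. Every term with $A_t\not\subset J^*$ therefore has conditional mean zero. By symmetry, $\pi=\P(A_t\subset J^*)$ does not depend on $t$, and it does not depend on $\bx$. Hence
\[
|\bar g(\bx)-\pi f(\bx)|\le m^{-1/6}+2R(H^{-10}+3/m)\le CH^{-9}.
\]

\emph{(iii) The multiple is not too small.} Suppose that $j$ has the largest gain among all unfixed covariates and is split. Let $j'$ be an unfixed member of the same group. Its new squared gain is the old squared gain of $j$ multiplied by
\[
\frac{1-\mu_{j'}^2}{(1-\mu_j^2)\mu_{j'}^2}\ge\frac54 .
\]
The gains in other groups do not change, so the next maximizer lies in the same group. With probability at least $3^{-p}$, the overall maximizer is a candidate at each of the first $p\le D$ steps, and a group is completed. Thus $\pi\ge3^{-p}/M\ge H^{-2}$. When $p=1$ and $M=S$, we have $\pi=D/S\ge H^{-2}$ for any $q\ge\sqrt S$.

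Lemma~\ref{lem:stack} with $\rho=1/\pi$ now bounds both errors by $CH^{-14}+CH^4k^{-1/3}\le1/S$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:blind}}

Set $c=v^2/400$, so that $c<1/1000$, and put $B=S^{1/100}$. We use two consequences of $f$ being $s$-hidden. First, the sign change that flips a relevant covariate can be chosen to flip no irrelevant one. Second, on a subcube that fixes at most $s$ relevant covariates, $f$ has the same distribution under uniform sampling as on the whole cube. Indeed, the sign changes act transitively on the possible values of the fixed covariates. In particular $s<r$, and
\begin{equation}\label{eq:orth}
\langle1_N,f\rangle=0\quad\text{whenever $N$ fixes at most $s$ relevant covariates.}
\end{equation}

Consider one blind tree, with multiplicities $\omega_i$ summing to $W$. Call a subcube of depth $\ell$ \emph{large} if its expected weight $\tau=W2^{-\ell}$ is at least $S/2$. The large nodes on a path form an initial segment of at most $\log_2n$ nodes. The proof has six steps:
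\begin{enumerate}
\item[(i)] we bound the weight that one cluster contributes to a large node;
\item[(ii)] we compare the variances of the split statistics;
\item[(iii)] we show that some irrelevant covariate always has a large gain;
\item[(iv)] we bound the probability of relevant splits at large nodes;
\item[(v)] we deduce part (a);
\item[(vi)] we bound the depth of the tree and deduce part (b).
\end{enumerate}
The comparison with an auxiliary path in step (iv) is inspired by the coupling in \citep{tan}.

\begin{proof}
\emph{(i) Cluster weights.} Let $W_b$ be the total multiplicity of cluster $b$. Since $k\ge m^9$, we have $W^{9/10}\le n^{9/10}\le k$, and so $\E W_b=W/k\le W^{1/10}$. Also $\P(\omega_i\ge t)\le1/t!$ for every integer $t\ge1$. Chernoff's bound, applied to the random subset and then to the bootstrap, shows that
\begin{equation}\label{eq:weights}
\max_i\omega_i\le B,\qquad\max_bW_b\le C(W^{1/10}+B),
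\end{equation}
except with probability $e^{-2B}$. The multiplicities are independent of the data, and we condition on values that satisfy \eqref{eq:weights}.

Fix a large subcube $N$ of depth $\ell$ that fixes at most $s$ relevant covariates, and put $u=\tau^{1/10}$. For an unfixed covariate $j$, define
\[
(n_b,\ y_b,\ h_{bj},\ z_{bj})=\sum_{i\in I_b}\omega_i1_N(\bx_i)\,(1,\ Y_i,\ x_{ij},\ x_{ij}Y_i).
\]
Let $n_N,y_N,h_j,z_j$ be the sums of these quantities over $b$, and let $V_j=\sum_bz_{bj}^2$.

Since $5/6<2^{-1/10}$ and $B\le W^{1/10}$, we have $\E[n_b\mid\mu_b]\le W_b(5/6)^\ell\le Cu$. Chernoff's bound gives a constant $C_0$ such that
\begin{equation}\label{eq:nb}
\P(n_b>C_0u)\le e^{-u/B}.
\end{equation}

\emph{(ii) Split statistics.} Each observation is marginally uniform. Hence $\E n_N=\tau$ and $\E h_j=0$, and $\E y_N=0$ by \eqref{eq:orth}. For two observations of one cluster, the coordinate pairs are independent, with uniform marginals and correlation $v$. Expanding $z_{bj}^2$ therefore gives
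\begin{equation}\label{eq:V}
\E V_j=2^{-\ell}(1+\sigma^2)\sum_i\omega_i^2+\Omega\Big(\frac{1+v}4\Big)^{\ell}\sum_A\hat f_N(A)^2\,v^{|A\triangle\{j\}|}.
\end{equation}
Here $\Omega$ is the sum of $\omega_i\omega_{i'}$ over ordered pairs of distinct observations in the same cluster.

For irrelevant $j$ the exponent in \eqref{eq:V} is $|A|+1$, so $\E V_j$ has a common value $V_0\ge\tau$. For relevant $j$ the exponent is $|A|\pm1$. Consequently
\[
V_0\le\E V_j\le v^{-2}V_0\qquad\text{for all unfixed }j .
\]

Let $Z_b$ stand for any one of $n_b,y_b,h_{bj},z_{bj}^2$. These variables are independent over $b$, and $|Z_b|\le R^2n_b^2$. The truncated variables $Z_b1\{n_b\le C_0u\}$ are bounded by $CR^2u^2$. Their second moments sum to at most $CR^4u^3\tau=CR^4u^{13}$. By \eqref{eq:nb}, truncation changes the mean of the sum by at most $kR^2n^2e^{-u/B}\le1$. Bernstein's inequality yields
\[
\P\Big(\Big|\sum_b(Z_b-\E Z_b)\Big|>2\tau^{0.7}\Big)\le2e^{-u/(CR^4)}+ke^{-u/B}\le e^{-S^{0.08}}.
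\]

There are at most $(2S+1)^{\log_2n}\le e^B$ possible routes from the root to a large node. Except with probability $e^{-2B}$, we thus have, simultaneously for all the subcubes $N$ under consideration and all unfixed $j$,
\begin{equation}\label{eq:good}
\max_bn_b\le C_0u,\qquad|n_N-\tau|,\ |y_N|,\ |h_j|\le2\tau^{0.7},\qquad V_0/2\le V_j\le2v^{-2}V_0 .
\end{equation}
Splitting $N$ on $j$ reduces the sum of squares by
\[
\Delta_j=\frac{(z_j-y_Nh_j/n_N)^2}{n_N-h_j^2/n_N}.
\]
Under \eqref{eq:good} every unfixed covariate varies within $N$, and, uniformly,
\begin{equation}\label{eq:delta}
\sqrt{\tau\Delta_j}=(1+o(1))|z_j|+o(\sqrt\tau).
\end{equation}

\emph{(iii) Irrelevant covariates.} Suppose that $q\ge\sqrt S$. Attach an independent candidate set to every possible route from the root. For a fixed route to $N$, this set contains at least $\sqrt S/2$ unfixed irrelevant covariates.

Flipping one such covariate $j$ throughout one cluster $b$ preserves the distribution of the data. It negates $z_{bj}$ and leaves the rest of the array $(z_{b'j'})$ unchanged. Given their absolute values, the $z_{bj}$ for these covariates thus have independent uniform signs.

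Put $\theta_0=\frac12\sqrt{\log S}$. Suppose that the absolute values satisfy $V_j\ge V_0/2$ and $\max_b|z_{bj}|\le C_0Ru$, as they do under \eqref{eq:good}. The Berry--Esseen error for $z_j/\sqrt{V_j}$ is then at most $CR\tau^{-0.4}\le S^{-1/3}$. The Gaussian tail at $\theta_0$ is $S^{-1/8+o(1)}$. Each of these covariates therefore satisfies
\begin{equation}\label{eq:competitor}
|z_j|\ge\theta_0\sqrt{V_0/2}
\end{equation}
with conditional probability at least $S^{-1/5}$, independently of the others. The probability that \eqref{eq:good} holds and none of them satisfies \eqref{eq:competitor} is at most $\exp(-S^{0.3}/2)$.

Let $\mathcal G$ be the event that \eqref{eq:weights} and \eqref{eq:good} hold and, if $q\ge\sqrt S$, that every such route has an irrelevant candidate satisfying \eqref{eq:competitor}. A union bound gives $\P(\mathcal G^c)\le e^{-B}$. By \eqref{eq:good}--\eqref{eq:competitor}, on $\mathcal G$ and for $q\ge\sqrt S$, a relevant covariate $j$ can be selected at $N$ only if
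\begin{equation}\label{eq:win}
|z_j|>\theta\sqrt{V_j},\qquad\theta=v\theta_0/3 .
\end{equation}

\emph{(iv) Relevant splits at large nodes.} We claim that, for every $\bx$ and every integer $1\le t\le s$,
\begin{equation}\label{eq:key}
\P(\mathcal G\text{ holds and the path of $\bx$ has at least $t$ relevant splits at large nodes})\le S^{-3ct}.
\end{equation}
If $q<\sqrt S$, each fresh candidate set contains a relevant covariate with probability at most $r/\sqrt S$. The probability in \eqref{eq:key} is then at most $(r\log_2n/\sqrt S)^t$, which suffices.

Suppose that $q\ge\sqrt S$, and fix distinct relevant covariates $j_1,\dots,j_t$. For $d\le t$, let $\mathcal F_d$ be generated by the multiplicities, the candidate sets, the outcomes, the irrelevant columns of the data, and columns $j_1,\dots,j_{d-1}$.

Define the $d$th \emph{auxiliary path} of $\bx$ by running CART with all other relevant covariates deleted from the candidate sets. This path is $\mathcal F_d$-measurable. Let $E_d$ be the event that $j_d$ satisfies \eqref{eq:win} at one of its large nodes. Then $E_d\in\mathcal F_{d+1}$ for $d<t$.

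Suppose that the first $t$ relevant splits of the actual path are $j_1,\dots,j_t$, in this order, and occur at large nodes. The actual path then agrees with the $d$th auxiliary path up to the node where $j_d$ is selected. On $\mathcal G$, all of $E_1,\dots,E_t$ therefore occur.

Since $f$ is $s$-hidden, there is a sign change that preserves $f$, flips $j_d$, and flips none of the columns in $\mathcal F_d$. Apply it to $\mu_b$ and to all observations of a single cluster $b$. This preserves the joint distribution and leaves the variables generating $\mathcal F_d$ unchanged. It negates $z_{bj_d}$ at every node of the auxiliary path.

At each such node, given $\mathcal F_d$ and the absolute values $|z_{bj_d}|$, the signs are thus independent and uniform over $b$. Hoeffding's inequality gives
\[
\P(E_d\mid\mathcal F_d)\le2e^{-\theta^2/2}\log_2n=2S^{-v^2/72}\log_2n .
\]
Multiplying over $d$ and summing over at most $r^t$ sequences gives the bound $(3S^{2c-v^2/72})^t\le S^{-3ct}$. This proves \eqref{eq:key}.

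\emph{(v) Proof of (a).} Work on $\mathcal G$, and consider a path with no relevant split at a large node. Its first node that is not large, if there is one, has weight at most $S$. For the root this is immediate. Otherwise that weight equals $(n_N\pm h_j)/2$ for a large parent with $\tau<S$, and \eqref{eq:good} applies.

If the node size is at least $S$, this node is a leaf. In general its subtree has at most $S$ leaves. The leaves more than $s$ levels below it then occupy a fraction at most $S2^{-s}$ of its volume, which is at most $1/S$ when $s\ge2\log_2S$.

In both cases, \eqref{eq:key} with $t=1$ shows that the leaves fixing more than $s$ relevant covariates have expected total volume at most $S^{-3c}+S^{-1}+e^{-B}$. By \eqref{eq:orth}, only these leaves contribute to the inner product of the tree $g$ with $f$. Hence
\[
\E|\langle g,f\rangle|\le R^2(S^{-3c}+S^{-1}+e^{-B})\le3S^{-c}.
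\]
The same bound holds for an average of trees, and $\MSE(\hat Y)\ge1-2\langle\hat Y,f\rangle$.

\emph{(vi) Proof of (b).} Put $\Lambda=\log(nSK)$ and $t=\lceil s/4\rceil$. If one path has $t$ relevant splits at large nodes, then the points $\bx$ whose paths do so have volume at least $1/n$. By \eqref{eq:key} and Markov's inequality, the probability that this happens in one of the $K$ trees, or that $\mathcal G$ fails for one of them, is at most
\[
K(nS^{-3ct}+e^{-B}).
\]
This tends to zero if $c'\le c/2$, because $\Lambda\le c's\log S$ and $s<S^c$. Thus all paths have fewer than $s/4$ relevant splits at large nodes.

We now bound the number of all remaining splits. Let
\[
\gamma=\big\lceil100\sqrt{\Lambda\log S}\,\big\rceil,\qquad\ell=\lceil\log_2W\rceil+\gamma,
\]
and fix a subcube of depth $\ell$. Any $d$ given observations of one cluster all lie in it with probability at most $2^{-\ell}(5/6)^{\ell(d-1)}$. Different clusters are independent.

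Build an ordered $\gamma$-tuple of distinct in-bag observations one entry at a time. Each entry comes either from a new cluster or from one of fewer than $\gamma$ clusters already used. By \eqref{eq:weights}, the expected number of such tuples in the subcube is at most
\[
\Big(W2^{-\ell}+\gamma\,(5/6)^\ell\max_bW_b\Big)^\gamma\le\big(C\gamma B(5/6)^\gamma\big)^\gamma\le e^{-\gamma^2/10},
\]
where we used $\gamma\ge100\log S$. Since $\ell\le2\Lambda+\gamma$, there are at most $(2S)^\ell\le e^{\gamma^2/20}$ such subcubes. Except with probability $Ke^{-\gamma^2/20}\le1/S$, every node at this depth in each of the $K$ trees therefore holds fewer than $\gamma$ distinct in-bag observations.

Each split removes at least one observation from the node that the path enters. Every path therefore has at most $\ell+\gamma$ splits. Nodes of depth at most $\log_2(2W/S)$ are large, so the number of splits at other nodes is at most
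\[
\log_2S+2\gamma+1\le C\sqrt{\Lambda\log S}\le C\sqrt{c'}\,s\le s/4
\]
for small enough $c'$.

Every path thus contains at most $s/2$ relevant covariates. By \eqref{eq:orth}, every linear combination $\hat Y$ of the trees is orthogonal to $f$, and $\MSE(\hat Y)=1+\|\hat Y\|^2\ge1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Theorem~\ref{thm:cluster}(a) shows that both errors of $\hat Y_C$ tend to zero in mean. The function $f$ is $s$-hidden with $s=r-1\ge2\log_2S$, so part (b) follows from Theorem~\ref{thm:blind}(a).

For part (a), $K\le n^2$ gives $\log(nSK)\le CaA_0\log S$. On the other hand, $s^2/\log S\ge(A_0^2/4)\log S$, and $s\log S$ is of order $\log^2S$. Theorem~\ref{thm:blind}(b) therefore applies when $A_0$ is large. With probability tending to one, $\MSE(\hat Y_M)\ge1$ and every leaf has at least $r/2$ unfixed factors of $f$.

Under any $P_b$, the conditional mean of $f$ on such a leaf has absolute value at most $(2/3)^{r/2}$. The trees are bounded by one, and $f^2=1$. Hence $\MSE_{\rm in}(\hat Y_M)\ge1-2(2/3)^{r/2}$. Both ratios tend to zero in probability.
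\end{proof}

\subsection{Proofs of Proposition \ref{prop:average} and Corollary \ref{cor:ablation}}

\begin{proof}[Proof of Proposition \ref{prop:average}]
Each $\bx_i$ is marginally uniform, so $f(\bx_i)$ is a normalized sum of independent signs. By Hoeffding's inequality, $\max_i|Y_i|\le1+2\sqrt{\log n}$ with probability at least $1-2/n$. Work on this event.

Fix any tree $g$ as in the statement, and send a uniform point down it. The conditional mean of $f$ given the current node is a martingale. It moves by $\pm M^{-1/2}$ when a split completes a group $A_t$, and otherwise does not move. The expected depth equals the entropy of the leaf in bits, which is at most $\log_2n$. Therefore
\[
\|\E[f\mid\text{leaf}]\|^2\le\frac{\log_2n}M,\qquad
|\langle g,f\rangle|\le\max_i|Y_i|\cdot\|\E[f\mid\text{leaf}]\|\le\frac{C\log n}{\sqrt M}.
\]
The second bound passes to convex combinations, and $\MSE(\hat Y)\ge1-2\langle\hat Y,f\rangle$.
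\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ablation}]
Here $\log n=O(\log S)$, so $M\ge\log^2m$ and $(\log n)/\sqrt M\to0$. The second row of the table follows from Proposition~\ref{prop:average} and Theorem~\ref{thm:cluster}(b).

For the first row, $f$ is $(p-1)$-hidden, and both $r=pM$ and $R\le\sqrt M+1$ are at most $S^c$. The condition of Theorem~\ref{thm:blind}(b) holds exactly as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
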